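# A threefold cord: On the Turing completeness of prompting from pretraining loss alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompting is known to be Turing-complete for a Transformer whose weights are set by hand. A trained language model comes with a much weaker guarantee: a small average next-token loss on its training distribution. We show that such a guarantee can be enough. We give one fixed distribution over binary text such that *every* language model with finite total excess loss on it is Turing-complete under prompting, whatever its architecture and weights. The model is run in three chats, each of which receives a copy of what the next one writes. Quantitatively, a model with excess loss $L$ per document of length $O(t\log t)$ executes any $t$-step program on any input with probability at least $e^{-3L}$. The prompts are short and do not depend on the model, and the result is unconditional. Three chats are necessary: with one or two, every training distribution admits a model of exponentially small excess loss that cannot even be prompted to copy its input efficiently.

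## 1 Introduction

Transformers with chain-of-thought (CoT) steps can simulate Turing machines (Pérez et al., 2021; Merrill & Sabharwal, 2024). Qiu et al. (2025) have shown that one model suffices for all tasks. They construct a finite-size Transformer that, given a suitable finite prompt, computes any $\mathsf{TIME}(t(n))$ function within $O(t(n)\log t(n))$ CoT steps. They leave open whether this ability can be learned.

The obstacle is a mismatch between two kinds of guarantee. Training controls the *average* loss on one distribution, whereas Turing completeness concerns *every* program and *every* input. Suppose that we train on executions of random programs. A particular program and input of total length $n$ then have probability about $2^{-n}$, so a model can fail on them at almost no cost in loss. The tasks that a user cares about may all be of this kind. This leads to the following question:

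> *Can pretraining loss alone guarantee that a model can be prompted to compute everything?*

We show that it can. Our training text consists of random bits, except that every fourth bit is a quadratic function of six earlier bits. To run a program, we open three chats with the same model and arrange them in a ring, pasting each generated token into the neighboring chat. The XOR of the three generated streams is the desired computation. Yet each chat, taken alone, sees an exact sample of the training distribution, whichever program and input are used. Hence an average-case guarantee applies to every task.

**Main contributions.** Informally, we prove the following.

- **Expressive power.** Every language model with finite total excess loss on our distribution is Turing-complete under prompting in three chats. The same holds for any corpus that contains our distribution with positive weight (Theorem 3.1, Corollary 3.2).
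- **CoT complexity.** Any $\mathsf{TIME}(t(n))$ function takes $O(t(n)\log t(n))$ tokens, and only the loss up to that length matters. Thus every low-loss model attains the bound that Qiu et al. obtain for their hand-built one.
- **Sample complexity.** In any class of $W$-bit models that can fit the distribution, minimizing next-token loss on $O(W/\delta)$ documents gives a model whose *worst-case* error is at most $\delta$ in expectation. The worst case is over all computations that fit in the training length (Theorem 4.1).
- **Number of chats.** With one or two chats, no training distribution gives such a guarantee (Theorem 4.2). One chat does not suffice even if the user may encrypt the prompt and decrypt the answer (Theorem 4.3).

### 1.1 Related work

There are three lines of related work on language models. (i) Expressivity results construct particular weights (Qiu et al., 2025; Brösamle & Eckstein, 2026; Li et al., 2026), or steer random weights with real-valued inputs fitted to them (Liu et al., 2026; Hsu & Lai, 2026). (ii) Learning guarantees for CoT bound the error on the training distribution (Malach, 2023; Joshi et al., 2025), and Grau-Moya et al. (2024) train predictors on random programs. (iii) Schuurmans et al. (2024) and Lewandowski et al. (2026) establish universality of given models by checking finitely many rewriting rules. Their decoding loop keeps an unbounded queue outside the context window, so only finitely many contexts need to be checked. Here all memory lies in the contexts, and the model may be wrong on an adversarially chosen set of them.

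Our tools come from cryptography and program checking. Turning average-case into worst-case correctness is the idea of self-correction (Beaver & Feigenbaum, 1990; Blum et al., 1993). The quadratic rule is the three-party multiplication step of secure computation (Ben-Or et al., 1988), in the replicated form used by Araki et al. (2016). The closest earlier idea is due to Dziembowski et al. (2016), who use three-party computation so that random tests of an untrusted chip predict its behavior on real inputs. We need one distribution and one symmetric party for all programs, input lengths, and running times, with the coins of the protocol sampled by the untrusted model itself. We know of no earlier result that derives worst-case Turing completeness of prompting from next-token loss in this way.

### 1.2 Technical overview

We first replace the Turing machine by a bit sequence in which each bit is the NAND of two earlier bits at fixed positions. A prompt simply sets the first few bits.

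**Lemma** (informal version of Lemma 3.3). *For one fixed choice of positions, the sequence can be prompted to compute any $\mathsf{TIME}(t(n))$ function within $O(t(n)\log t(n))$ bits.*

We then split each bit into three random shares. A chat sees two of them, which are uniform whatever the bit is. In particular, it cannot tell whether the hidden bits obey the NAND rule. We can therefore plant any program and input in text that looks like the beginning of a training document.

**Lemma** (informal version of Lemma 3.4). *If the model is perfect, the three chats jointly continue the NAND sequence, and each one follows the training distribution exactly.*

For an imperfect model, the relative entropy between the ideal run and the actual run is then at most three times the excess loss. This gives the bound $e^{-3L}$.

## 2 Preliminaries

Positions in strings start at $0$, and $v_{<l}$ is the length-$l$ prefix of $v$. We write $\oplus$ for addition modulo $2$. Losses are measured in nats.

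### 2.1 Theory of computation

**Turing machines.** Turing machines (TMs) are deterministic and have finitely many tapes. $\mathsf{TIME}(t(n))$ is the class of functions that they compute in $O(t(n))$ steps, where $t(n)\ge n+2$. Constants may depend on the function and its prompt. A machine $M$ to be simulated has tape alphabet $\{0,1,\text{blank}\}$ and a nonempty binary description $\langle M\rangle$. Running times of coding schemes refer to a word RAM.

**Encoding.** Following Qiu et al., let $S$ replace each $0$ by $10$ and each $1$ by $11$. We use the remaining pairs $00$ and $01$ as a blank and a separator.

### 2.2 Language models

**Models and loss.** A *language model* over a finite alphabet $\Sigma\supseteq\{0,1\}$ is any map $Q$ that assigns a next-token distribution $Q(\cdot\mid v)$ to each context $v\in\Sigma^*$. Let $Q(v)$ be the probability that its text begins with $v$. A *source* $D$ is a language model that generates the training data. The *excess loss* of $Q$ on positions $p,\dots,T-1$ is

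$$L_{p:T}(Q):=\sum_{l=p}^{T-1}\mathbb E_{v\sim D}\,\mathrm{KL}\big(D(\cdot\mid v_{<l})\,\big\|\,Q(\cdot\mid v_{<l})\big).$$

This is the usual cross-entropy of $Q$ minus that of a perfect model. The *total excess loss* is $L(Q):=L_{0:\infty}(Q)$.

**Rings of chats.** A *ring of $k$ chats* keeps $k$ contexts, indexed modulo $k$. In each round, every chat $i$ independently samples one token from $Q$, given its own context. It appends that token to its context. If $k\ge2$, it then appends the token sampled by chat $i+1$. A ring of one chat is ordinary autoregressive generation.

The *transcript* is the sequence of sampled $k$-tuples. A *reader* consists of a rule for stopping and a map $\operatorname{readout}$ that gives the answer. As in Qiu et al., both depend only on the generated tokens.

**Rounded decoding.** The next-token probabilities of our source will lie in $\{0,\frac12,1\}$. Let $\overline Q$ be the binary model that rounds $Q(1\mid v)$ to the nearest of these values. We say that $Q$ makes a *mistake* at $v$ if $|Q(1\mid v)-D(1\mid v)|\ge\frac14$, and we define

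$$\operatorname{err}_T(Q):=\Pr_{v\sim D}\big[Q\text{ makes a mistake at }v_{<l}\text{ for some }l<T\big].$$

## 3 Turing completeness from pretraining loss

**Theorem 3.1** (low loss implies universality). *There exist a binary source $D$, a map $\operatorname{tokenize}$, a randomized map $\operatorname{split}$ from strings to triples of contexts, and a reader with the following property. Every computable $\varphi:\operatorname{dom}\varphi\to\{0,1\}^*$ has a finite prompt $\pi_\varphi$, which can be chosen arbitrarily long. For $x\in\operatorname{dom}\varphi$, start a ring of three chats from*

$$\operatorname{split}\big(\pi_\varphi\cdot\operatorname{tokenize}(x)\big),$$

*and let $p\ge|\pi_\varphi|$ be the length of these contexts. There is a length $T$, depending only on $\pi_\varphi$ and $x$, such that for **every** language model $Q$,*

$$\Pr\big[\text{the ring stops at context length }T\text{ with answer }\varphi(x)\big]\ \ge\ e^{-3L_{p:T}(Q)}.$$

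*If the ring uses $\overline Q$, this probability is at least $1-3\operatorname{err}_T(Q)$. If $\varphi\in\mathsf{TIME}(t(n))$, then $T=O(t(n)\log t(n))$ for $n=|x|$.*

*Moreover, $\operatorname{tokenize}$, $\operatorname{split}$, and sampling from $D$ take linear time, the stopping rule is a finite automaton, and $\operatorname{readout}$ takes time $O(|\varphi(x)|+1)$ on a successful run.*

**Corollary 3.2** (Turing completeness). *Let $L(Q)<\infty$ and $\delta>0$. Every computable $\varphi$ has a finite prompt with which the ring computes $\varphi(x)$ with probability at least $1-\delta$, for every $x\in\operatorname{dom}\varphi$. The same holds if $Q$ has finite total excess loss on a mixture $\alpha D+(1-\alpha)D'$, for any $\alpha>0$ and any source $D'$.*

Three possible trivial explanations do not apply.

- **Coverage?** The bound does not come from seeing each task in training. It has no factor depending on the number of programs or inputs, whereas training on random tasks would multiply the loss by an exponential factor.
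- **Scaffolding?** After a linear-time setup, the ring only copies tokens. The reader is finite-state until it stops, and it never writes to a chat.
- **Vacuity?** A two-layer Transformer has arbitrarily small total excess loss on $D$ (Section 3.4).

We now present the constructions. Appendix A assembles them into the proofs of both statements.

### 3.1 Construction of prompts

A *wiring* assigns to each $j\ge1$ two positions $a(j),b(j)<j$. The *continuation* of a nonempty bit string $w$ is the infinite sequence

$$y_j:=\begin{cases}w_j&\text{if }j<|w|,\\ 1\oplus y_{a(j)}\,y_{b(j)}&\text{if }j\ge|w|.\end{cases}\tag{1}$$

We group the bits into *frames* of five, so that frame $f$ is $y_{5f}\cdots y_{5f+4}$. The *signal* of a frame is the bitwise complement of its last two bits.

Let $F$ replace each bit $c$ by the frame $c0000$. Given a TM $M$ for $\varphi$ and any padding length $h\ge0$, define

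$$\pi_\varphi:=F\big(1\cdot(01)^h\cdot S(\langle M\rangle)\cdot01\big),\qquad \operatorname{tokenize}(x):=F(S(x)).$$

**Lemma 3.3** (a universal wiring). *There is a wiring, whose first $N$ entries can be listed in time $O(N)$, with the following property. For every computable $\varphi$ and $x\in\operatorname{dom}\varphi$, let $w=\pi_\varphi\cdot\operatorname{tokenize}(x)$. The signals of the frames after $w$ in its continuation begin with*

$$(00)^g\cdot S(\varphi(x))\cdot01\qquad\text{for some }g\ge1.$$

*If $M$ runs in time $O(t(n))$, the signal $01$ occurs within $O(t(n)\log t(n))$ frames.*

We prove Lemma 3.3 in Section 4.1 and fix its wiring from now on.

### 3.2 Construction of source

A document of $D$ consists of four-bit *blocks* $(r_j,r'_j,s_j,s'_j)$ for $j=0,1,\dots$. Every bit is an independent fair coin, except that for $j\ge1$,

$$s_j=1\oplus r_j\oplus r'_j\oplus s_as_b\oplus s_as'_b\oplus s'_as_b,\qquad a=a(j),\ b=b(j).\tag{2}$$

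Equivalently, given the earlier blocks, block $j\ge1$ is uniform over the eight solutions of (2).

### 3.3 Recording execution in three chats

We use a superscript $i\in\mathbb Z/3$ for the bits in the context of chat $i$.

**The splitter.** Given $w$, the map $\operatorname{split}$ builds blocks $j=0,\dots,|w|-1$ in order.

1. Choose $s^0_j,s^1_j,s^2_j$ uniformly subject to $s^0_j\oplus s^1_j\oplus s^2_j=w_j$, and set $s'^{\,i}_j:=s^{i+1}_j$.
2. For each $i$, choose $r^i_j$ uniformly, and choose $r'^{\,i}_j$ so that (2) holds in chat $i$. For $j=0$, choose both uniformly.

Each context has length $p=4|w|$. From then on, two rounds of the ring append one block to each chat, namely

$$(r^i_j,\ r^{i+1}_j,\ s^i_j,\ s^{i+1}_j).$$

**The reader.** In every second round, the reader takes the XOR $s^0_j\oplus s^1_j\oplus s^2_j$ of the three sampled tokens, treating any non-binary token as $0$. It groups these bits into frames and stops at the first signal $01$. Then $\operatorname{readout}$ applies $S^{-1}$ to the signals between the last $00$ and this $01$.

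**Lemma 3.4** (the ideal ring). *Run the ring forever with $Q=D$, starting from $\operatorname{split}(w)$. Then:*

1. *$s^0_j\oplus s^1_j\oplus s^2_j=y_j$ for all $j$, where $y$ is the continuation of $w$;*
2. *the text of each single chat has law exactly $D$.*

*Proof.* Claim 1 holds for $j<|w|$ by construction. For $j\ge|w|$, add Equation (2) over the three chats. The three constants sum to $1$, and each $r^i_j$ appears twice. The terms

$$s^i_as^i_b,\qquad s^i_as^{i+1}_b,\qquad s^{i+1}_as^i_b\qquad(i\in\mathbb Z/3)$$

list each of the nine products $s^i_as^{i'}_b$ once. By induction, their sum is $y_ay_b$. This gives (1).

For Claim 2, fix $i$. Any two of the three shares chosen by the splitter are independent and uniform, so block $0$ is uniform. For $j\ge1$, condition on all earlier blocks of all three chats. Block $j$ of chat $i$ satisfies (2), so it suffices to show that it is uniform over the eight solutions.

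If $j<|w|$, the triple $(r^i_j,s^i_j,s^{i+1}_j)$ is uniform and determines the block. If $j\ge|w|$, then $r^0_j,r^1_j,r^2_j$ are independent fair coins, and $s^{i+1}_j$ equals $r^{i+1}_j\oplus r^{i+2}_j$ plus a constant. Hence $(r^i_j,r^{i+1}_j,s^{i+1}_j)$ is uniform, and it again determines the block. ∎

**Example.** Let $y_a=y_b=1$ have shares $(1,0,0)$ and $(1,1,1)$, and let the chats sample the coins $(0,1,1)$. By (2), their next tokens are $(0,1,1)$. The XOR is $0$, which is the NAND of $y_a$ and $y_b$.

### 3.4 Construction of a low-loss Transformer

We use the Transformers of Qiu et al., which have causal hardmax attention, ReLU networks, and a computable positional encoding. The next token is sampled from the softmax of the output logits.

**Proposition 3.5.** *For every $\eta>0$, some finite-size two-layer Transformer $Q$ has $L(Q)\le\eta$.*

*Proof.* Fix an integer $c\ge1$. The positional encoding of $l$ contains $l$, $l^2$, a number $\lambda_l$, and six positions. If $l=4j+1$ with $j\ge1$, let $\lambda_l=cl$ and take the six positions that appear on the right side of (2). Otherwise, set $\lambda_l$ and all six positions to $0$.

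The first layer has one head for each listed position $\tau$. It gives position $u$ the score $2\tau u-u^2$, whose unique maximum is at $u=\tau$, and retrieves the token there. A ReLU network evaluates the right side of (2) on the six retrieved bits. Call the result $\beta$.

The second layer uses score $(2\beta-1)u$ and value $\lambda_u$. It attends to position $l$ if $\beta=1$ and to position $0$ otherwise, so it returns $\beta\lambda_l$. Give token $1$ the logit $2\beta\lambda_l-\lambda_l$ and token $0$ the logit $0$.

All fair coins are predicted exactly. Therefore $L(Q)=\sum_{j\ge1}\ln(1+e^{-c(4j+1)})$, which tends to $0$ as $c\to\infty$. ∎

## 4 Complexity bounds

We bound the number of tokens in Section 4.1, the number of training documents in Section 4.2, and the number of chats in Section 4.3.

### 4.1 CoT complexity

*Proof of Lemma 3.3.*

**Interpreters.** For each $\kappa\ge1$, we construct a TM $U_\kappa$ with an input tape and an initially all-zero output tape. On input

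$$(01)^h\cdot S(\langle M\rangle)\cdot01\cdot S(x)\cdot000\cdots,\tag{3}$$

it loops forever unless $M$ has exactly $\kappa$ tapes. Otherwise it simulates $M$ on $x$ using $\kappa$ work tapes. It keeps the state and transition table of $M$ on extra tapes and scans the table once per step. If $M$ halts with output $z$, it writes $S(z)\cdot01$ on the output tape and halts. For fixed $M$ and $h$, this takes $O(t(n))$ steps.

**Circuits.** We use the recursion behind the theorem of Pippenger & Fischer (1979). Fix $\kappa$, and let $m$ be a power of two. Represent a configuration of $U_\kappa$ by its state and $8m$ cells per tape, with marks on the scanned cells. We build a circuit $K_m$ that advances it by $m$ steps, provided that every mark lies in $[2m,6m)$. Halted configurations stay unchanged.

The circuit $K_1$ has constant size. The circuit $K_{2m}$ does the following twice.

1. On each tape, select the subarray of length $8m$, starting at $0$, $4m$, or $8m$, whose middle half contains the mark.
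2. Apply $K_m$ and write the subarrays back.

Both times, the marks lie in $[3m,13m)$, so the selection is possible. Selection and writing use $O(m)$ gates. Thus $K_m$ has $O(m\log 2m)$ NAND gates, and the recursion lists them within the same time bound.

In $m$ steps, $U_\kappa$ reads at most $m$ input bits. Hence $K_m$ gives a circuit $C_{\kappa,m}$ of the same order of size, with $m$ inputs, $2m$ outputs, and at least one gate. It returns the first $2m$ cells of the output tape if $U_\kappa$ halts within $m$ steps, and zeros otherwise.

Let $G(\kappa)$ be a RAM procedure that builds $U_\kappa$ and lists $C_{\kappa,1},C_{\kappa,2},C_{\kappa,4},\dots$, spending at least one step on each gate and each output. It completes $C_{\kappa,m}$ within $O_\kappa(m\log2m)$ steps.

**Wiring.** Every prompt has $y_0=1$ and $y_1=0$. Wire positions $1,\dots,4$ to $(0,0)$. In each later frame, by default, wire the first bit to $(0,0)$ and the others to $(1,1)$. A generated frame with this default wiring is $01111$, and its signal is $00$.

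For each $d\ge1$, divide frames $2^d,\dots,2^{d+1}-2$ into consecutive *slots* $(d,\kappa)$ of $2^{d-\kappa}$ frames, for $\kappa=1,\dots,d$. For each slot, run $G(\kappa)$ for $2^{d-\kappa}$ steps and take the last circuit $C_{\kappa,m}$ that it completes, if any. Let $f_0$ be the first frame of the slot, and place the circuit as follows.

- Its inputs are $y_5,y_{10},\dots,y_{5m}$. Its constants $1$ and $0$ are $y_0$ and $y_1$.
- Its gates, in topological order, occupy the third bits of the first frames of the slot.
- Its outputs are assigned, in order, to the last two bits of the next $m$ frames. Each such bit is wired to the corresponding circuit output and to position $5f_0+1$.

The step limit on $G$ ensures that the circuit fits and that $m<f_0$. Thus all wires point backward. The wiring for each $d$ takes time $O(2^d)$, so the first $N$ entries take time $O(N)$.

**Correctness.** The bits $y_5,y_{10},\dots$ spell out (3). Consider a slot that holds a circuit.

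If $f_0$ lies inside $w$, then $y_{5f_0+1}=0$. All generated frames of the slot therefore have signal $00$, whatever values its gates have.

If $f_0$ lies after $w$, then $y_{5f_0+1}=1$, and every gate is evaluated by (1). The signals of the output frames are then the outputs of $C_{\kappa,m}$ on (3). These are all zero unless $U_\kappa$ halts within $m$ steps, in which case they begin with $S(\varphi(x))\cdot01$. The first slot where this happens gives the claimed pattern, and its gate frames ensure $g\ge1$.

Finally, let $\kappa$ be the number of tapes of $M$. Let $m$ be the least power of two that bounds the running time of $U_\kappa$ on (3). Slot $(d,\kappa)$ gives the answer once $2^d\ge|w|$ and $2^{d-\kappa}$ steps suffice to complete $C_{\kappa,m}$. The least such $d$ has $2^d=O(|w|+m\log2m)=O(t(n)\log t(n))$. ∎

### 4.2 Sample complexity

Theorem 3.1 turns an ordinary generalization bound into a worst-case guarantee. The class below may consist, for example, of all settings of $W$ weight bits in any architecture.

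**Theorem 4.1** (sample complexity). *Let $\mathcal Q$ be a class of at most $2^W$ models, and let $\eta:=\min_{Q\in\mathcal Q}L_{0:T}(Q)$. Let $\widehat Q\in\mathcal Q$ minimize next-token loss on $m$ independent length-$T$ documents of $D$. Let $\operatorname{fail}(\widehat Q)$ be the largest failure probability of the ring under rounded decoding, over all programs and inputs whose length in Theorem 3.1 is at most $T$. Then*

$$\mathbb E\operatorname{fail}(\widehat Q)\le45\eta+\frac{63W}{m}.$$

*Proof.* We may assume $\eta<\infty$. Let $Q^*$ attain $\eta$, and put $B(Q):=\sum_{v\in\Sigma^T}\sqrt{D(v)Q(v)}$. Almost surely, $B(\widehat Q)>0$.

The first step is the standard likelihood argument (Barron & Cover, 1991; Zhang, 2006). For each $Q$ with $B(Q)>0$, the variable

$$Z_Q:=B(Q)^{-m}\prod_{\text{documents }v}\sqrt{Q(v)/D(v)}$$

has mean $1$. By Jensen's inequality, $\mathbb E\ln Z_{\widehat Q}\le\ln\mathbb E\sum_QZ_Q\le W\ln2$. Since $\widehat Q$ has likelihood at least that of $Q^*$, this gives

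$$\mathbb E\big[-2\ln B(\widehat Q)\big]\le\eta+\frac{2W\ln2}{m}.\tag{4}$$

Next we compare $B(Q)$ with $\delta:=\operatorname{err}_T(Q)$. Let $\mathcal U$ be the set of contexts in the support of $D$, of length less than $T$, at which $Q$ makes its first mistake. This set is prefix-free and has total $D$-probability $\delta$. Let $q$ be its total $Q$-probability.

At each $u\in\mathcal U$, checking the three cases $D(1\mid u)\in\{0,\frac12,1\}$ gives

$$\sum_c\sqrt{D(c\mid u)\,Q(c\mid u)}\le\theta,\qquad\text{where }\theta^2=\frac{2+\sqrt3}{4}<\frac{14}{15}.$$

By Cauchy–Schwarz,

$$B(Q)\le\theta\sqrt{\delta q}+\sqrt{(1-\delta)(1-q)}\le\sqrt{\theta^2\delta+1-\delta}\le\sqrt{1-\delta/15}.$$

Hence $\operatorname{err}_T(Q)\le15\,(-2\ln B(Q))$. Theorem 3.1 gives $\operatorname{fail}(\widehat Q)\le3\operatorname{err}_T(\widehat Q)$, and (4) completes the proof. ∎

The guarantee can also be tested without inspecting the weights. If $\operatorname{fail}(Q)>\delta$, then $\operatorname{err}_T(Q)>\delta/3$. Such a model gets through $\lceil(3/\delta)\ln(1/\gamma)\rceil$ fresh documents without a mistake with probability at most $\gamma$.

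### 4.3 Number of chats

In this subsection, $D$ is an *arbitrary* source over a finite alphabet $\Sigma$. With at most two chats, each chat sees the whole transcript. A model can then suppress a rare answer at almost no cost.

**Theorem 4.2** (three chats are necessary). *Fix $k\in\{1,2\}$, a source $D$, and a reader. For every sufficiently large $n_0$, there is a model $Q$ with $L(Q)\le2^{-n_0/5}$ and the following property. For every $n\ge n_0$, there is $x_n\in\{0,1\}^n$ such that, from any initial contexts, the ring of $k$ chats answers $x_n$ within context length $2^{n/4}$ with probability less than $\frac13$.*

In particular, no prompt and tokenizer compute the identity function efficiently on this model, even if they are chosen after the model.

*Proof.* For an infinite transcript $\tau$, let $\operatorname{ans}(\tau)$ be the answer at the first stop, if there is one. Let $\mathbf 0$ be the round in which all chats emit $0$. For a finite transcript $\sigma$, define

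$$A(\sigma):=\{\operatorname{ans}(\sigma\cdot c\cdot\mathbf{000}\cdots):c\in\Sigma^k\},$$

omitting undefined answers. For a context $v$, let $A^*(v)$ be the union of $A(\sigma)$ over all $\sigma$ whose text, as it appears in one of the chats, is a substring of $v$. Since $k\le2$, that text and the index of the chat determine $\sigma$. Hence

$$|A^*(v)|\le2|\Sigma|^2(|v|+1)^2.$$

Also, $A^*(v)$ only grows when $v$ is extended.

Let $N_n:=\lfloor2^{n/4}\rfloor$. By averaging, there is $x_n\in\{0,1\}^n$ with

$$\Pr_{v\sim D}\big[x_n\in A^*(v_{<N_n})\big]\le2|\Sigma|^2(N_n+1)^2\,2^{-n}.\tag{5}$$

For large $n$ this is less than $1$, so $x_n\notin A(\sigma)$ when $\sigma$ is empty.

Call a context $v$ *muted* if $|v|<N_n$ and $x_n\in A^*(v)$ for some $n\ge n_0$. Put $\gamma_l:=1/(10(l+1)^2)$. At a muted context of length $l$, let $Q$ emit $0$ with probability $1-\gamma_l$ and otherwise sample from $D$. At other contexts, let $Q=D$. A muted context contributes relative entropy at most $\ln(1/\gamma_l)$. By (5),

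$$L(Q)\le\sum_{n\ge n_0}2|\Sigma|^2(N_n+1)^2\,2^{-n}\cdot N_n\ln(10N_n^2)\le2^{-n_0/5}$$

for large $n_0$.

The probability that any chat ever emits a nonzero token at a muted context is at most $2\sum_l\gamma_l<\frac13$. Suppose that this never happens, but the ring answers $x_n$ within length $N_n$, with transcript $\tau$.

Then $\tau$ is nonempty, and removing its last round gives a prefix whose set $A$ contains $x_n$. Let $\sigma$ be the shortest such prefix. It is nonempty, so write $\sigma=\sigma'\cdot c$. After $\sigma$, every chat is muted until the ring stops, so the rest of $\tau$ consists of rounds $\mathbf0$. Thus $\operatorname{ans}(\sigma'\cdot c\cdot\mathbf{000}\cdots)=x_n$. This gives $x_n\in A(\sigma')$, contradicting the choice of $\sigma$. ∎

One might try to rescue a single chat by hiding the answer from it. Let $\Sigma$ contain a stop token $\mathtt{eos}$. A *keyed scheme* consists of polynomial-time algorithms $\operatorname{enc}$ and $\operatorname{dec}$ that share polynomially many secret random bits $\rho$. The chat starts from $\operatorname{enc}(x,\rho)$, whose length depends only on $|x|$, and runs until it emits $\mathtt{eos}$. The output is $\operatorname{dec}(x,\rho,z)$, where $z$ consists of the last $\operatorname{poly}(|x|)$ generated tokens. The CoT may have any length.

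**Theorem 4.3** (a secret key does not help one chat). *There is a computable $\varphi:\{0,1\}^*\to\{0,1\}$ with the following property. For every source $D$, every keyed scheme, and all sufficiently large $n$, there are $x\in\{0,1\}^n$ and a model $Q$ with $L(Q)\le10\cdot2^{-n/3}$ on which the scheme outputs $\varphi(x)$ with probability less than $\frac23$.*

The proof is in Appendix B.

## 5 Conclusion

We have shown that Turing completeness of prompting can follow from next-token loss alone. One binary source suffices for every architecture, program, and input, at a cost of $O(t\log t)$ tokens. The number of chats makes an exponential difference. With three, a small constant excess loss guarantees success with high probability on all inputs. With one or two, even loss $2^{-\Omega(n)}$ does not guarantee it on inputs of length $n$.

## A Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Let $w=\pi_\varphi\cdot\operatorname{tokenize}(x)$ and $p=4|w|$. Count the frames of its continuation from frame $0$ through the first generated signal $01$. Let $T$ be twenty times this number, since each frame occupies five blocks of four tokens. Lemma 3.3 gives the bound on $T$.

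Let $\omega=(v^0,v^1,v^2)$ denote the three contexts at length $T$, with the stopping rule ignored. Let $P$ be its law when the ring uses $D$, and $R$ its law when the ring uses $Q$. By Lemmas 3.3 and 3.4, on every $\omega$ in the support of $P$, the reader stops exactly at length $T$ and answers $\varphi(x)$.

The two processes have the same splitter and copy tokens in the same way. They differ only in the tokens that a chat samples, which are at the even positions from $p$ onward. Hence, on the support of $P$,

$$\frac{R(\omega)}{P(\omega)}=\prod_{i=0}^{2}\ \prod_{\substack{p\le l<T\\ l\text{ even}}}\frac{Q(v^i_l\mid v^i_{<l})}{D(v^i_l\mid v^i_{<l})}.\tag{6}$$

Each $v^i$ has law $D$ under $P$, by Lemma 3.4. The expected logarithm of each factor in (6) is therefore minus the excess loss at position $l$. Losses at odd positions are nonnegative, so Jensen's inequality gives

$$\Pr_R[\text{success}]\ \ge\ \mathbb E_P\frac{R(\omega)}{P(\omega)}\ \ge\ \exp\Big(\mathbb E_P\ln\frac{R(\omega)}{P(\omega)}\Big)\ \ge\ e^{-3L_{p:T}(Q)}.$$

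Now replace $Q$ by $\overline Q$. The ratio (6) equals $1$ whenever $Q$ makes no mistake along any of the three contexts. By Lemma 3.4 and a union bound, this event has $P$-probability at least $1-3\operatorname{err}_T(Q)$. This proves the second bound.

The splitter and the sampler for $D$ do constant work per block, given the wiring, which can be listed in linear time. The claims about the tokenizer and reader follow from their definitions. Increasing $h$ makes the prompt arbitrarily long. ∎

*Proof of Corollary 3.2.* If $L(Q)<\infty$, then $L_{p:\infty}(Q)\to0$ as $p\to\infty$. Choose the padding $h$ so that $L_{|\pi_\varphi|:\infty}(Q)\le\delta/3$. For every input, the success probability is at least $e^{-\delta}\ge1-\delta$.

Next, let $C=\alpha D+(1-\alpha)D'$ be a mixture of laws on documents, and let $Q$ have total excess loss $\Lambda<\infty$ on $C$. Consider prefixes of any length $T$, and write $z_+:=\max\{z,0\}$. Since $\mathbb E_C(\ln(Q/C))_+\le\mathbb E_C[Q/C]\le1$, we have $\mathbb E_C(\ln(C/Q))_+\le\Lambda+1$. Using $D\le C/\alpha$,

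$$L_{0:T}(Q)=\mathbb E_D\ln\frac DC+\mathbb E_D\ln\frac CQ\le\ln\frac1\alpha+\frac{\Lambda+1}{\alpha}.$$

This bound is independent of $T$, so $L(Q)<\infty$. ∎

## B Proof of Theorem 4.3

The argument is in the spirit of the limits on instance hiding due to Abadi et al. (1989). We show that a scheme that works for all low-loss models would compress the truth table of $\varphi$.

**The function.** Fix a universal TM. Let the truth table of $\varphi$ on $\{0,1\}^n$ be the first string of length $2^n$ that no program of fewer than $2^n$ bits prints within $2^{2^n}$ steps. Such a string exists by counting, and it can be found by exhaustive search.

**The models.** Fix $D$, a keyed scheme, and a large $n$. Let $\ell$ be the length of the encoded contexts, and let $P_x$ be the law of $\operatorname{enc}(x,\rho)$ on $\Sigma^\ell$.

Put $J:=2|\Sigma|^\ell$. Choose a distribution $\mu$ on $\Sigma^\ell$ whose probabilities are multiples of $1/J$ and satisfy $\mu(u)\ge D(u)/2$. To obtain it, round each $D(u)/2$ up to a multiple of $1/J$ and assign the remaining mass to one point.

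Let $K:=2^{\lceil n/3\rceil}$ and $E_x:=\{u:P_x(u)>K\mu(u)\}$. Then $D(E_x)\le2\mu(E_x)\le2/K$. At a context in $E_x$, let $Q_x$ emit $\mathtt{eos}$ with probability $0.99$ and otherwise sample from $D$. Elsewhere, let $Q_x=D$. Thus

$$L(Q_x)\le\frac{2\ln100}{K}\le10\cdot2^{-n/3}.$$

Suppose, for a contradiction, that for every $x\in\{0,1\}^n$ the scheme succeeds on $x$ with probability at least $\frac23$ when it uses $Q_x$.

**The acceptance probability.** Let $H_x(u,z)$ be the probability that $\operatorname{dec}(x,\rho,z)=1$, conditioned on $\operatorname{enc}(x,\rho)=u$. Set it to $0$ if $P_x(u)=0$. Represent nontermination by a special value of $z$, for which $H_x$ is also $0$.

Sample $u\sim\mu$, generate from $u$ using $D$, and let $z$ be the resulting suffix. The law of $(u,z)$ does not depend on $x$. Up to an additive error of $0.01$, the probability that the scheme outputs $1$ on $x$ using $Q_x$ is

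$$\sum_uP_x(u)H_x(u,\mathtt{eos})+\mathbb E_{u,z}\Big[1_{[u\notin E_x]}\,\frac{P_x(u)}{\mu(u)}\,\big(H_x(u,z)-H_x(u,\mathtt{eos})\big)\Big].\tag{7}$$

The variable inside the expectation lies in $[-K,K]$. Draw $200K^2(n+1)$ independent pairs $(u,z)$. By Hoeffding's inequality, for each $x$ the empirical mean has error greater than $0.1$ with probability at most $2e^{-(n+1)}<2^{-n}$. Hence one list of samples is accurate for all $x$ at once.

**Compression.** Write down $n$, the code of the scheme, and the triple $(u,\mu(u),z)$ for each sample. This takes $2^{2n/3}\operatorname{poly}(n)$ bits. By enumerating $\rho$, one can compute $P_x$ and $H_x$, decide whether each sampled $u$ lies in $E_x$, and evaluate the estimate of (7).

The estimate exceeds $\frac12$ exactly when $\varphi(x)=1$. So a program of fewer than $2^n$ bits prints the truth table in time $2^{\operatorname{poly}(n)}$. For large $n$, this contradicts the definition of $\varphi$. ∎

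## C Concluding remarks

**Discussion on per-token loss.** Theorem 3.1 uses the loss summed over a document, so per-token excess loss $\varepsilon$ supports about $1/\varepsilon$ sampled tokens per chat. This order is unavoidable. Take any source and a token $\bot$ that it never emits. Let $Q$ follow the source with probability $e^{-\varepsilon}$ at each step, and otherwise emit $\bot$ and repeat it forever. Its excess loss is $\varepsilon$ per token, and each chat falls silent after $O(1/\varepsilon)$ expected steps.

**Discussion on training.** The source is synthetic, and we do not claim that natural text has the same effect. Theorem 4.1 concerns any minimizer of the training loss; it does not show that gradient descent finds one. Its guarantee ends at the training length. Corollary 3.2 requires control of the loss at all lengths, and there are known obstacles to length generalization in standard Transformers (Kraus et al., 2026; Qiao et al., 2026).

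**Discussion on fewer chats.** Theorems 4.2 and 4.3 allow arbitrary models, as Theorem 3.1 does. They do not exclude a keyed single-chat scheme for computationally bounded models, for which homomorphic encryption is the natural tool (cf. Chung et al., 2010). Whether two chats suffice unconditionally, given short prompts and a reader with a secret key, is left open.
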